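# Three Lexicographic Objectives with Slack Can Force Exponentially Large Belief Policies

Claude

*Autonomous unpublished manuscript*

## Abstract

A lexicographic POMDP (LPOMDP) with slack is solved by letting each objective restrict the actions open to the next. We ask how compact a deterministic belief policy can be if it must stay within slack $\delta$ of each restricted optimum at every belief. The solver may choose the restrictions within a wide tolerance. Let rewards lie in $[-1,1]$ and let $H=1/(1-\gamma)\ge2$. For $k\ge3$ objectives and $\delta\le2^{-20}$, we construct LPOMDPs with $6k$ states and one hidden bit in which every such policy changes action $(1/\delta)^{\Omega(kH)}$ times along a segment of beliefs. For bounded branching and $\delta\le1/H$, the exponent is optimal up to a constant factor. In a second family, with three objectives and one hidden bit, evaluating any such policy is PSPACE-hard. For a fixed number of hidden states, we also give two algorithms polynomial in the model size, $H$ and $1/\delta$. One handles two objectives. The other handles any number, by letting both the restrictions and the policy use memory.

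## 1 Introduction

Ranked objectives arise in many planning problems. A semi-autonomous car, for example, may put travel time first but accept a short delay to relieve a tired driver. Lexicographic MDPs express this with *slack*: each objective discards the actions that are too far from optimal and passes the rest to the next objective [Wray *et al.*, 2015]. Wray and Zilberstein [2015] extended the model to partial observability. They proved that exact Lexicographic Value Iteration (LVI) stays within the slack at every belief. They also proposed a point-based version, LPBVI, which gives up part of the slack to compensate for a finite belief set.

With one objective, point-based planning is well understood. Its error is proportional to the spacing of the belief points [Pineau *et al.*, 2006], and approximation takes time polynomial in a covering number of the reachable beliefs [Hsu *et al.*, 2007]. Problems with a single hidden bit, such as the driver's fatigue, are therefore easy to approximate. The classical hardness results [Papadimitriou and Tsitsiklis, 1987; Lusena *et al.*, 2001] do not apply to them.

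Less is known about several objectives. Pineda *et al.* [2015] compare LVI with constrained optimization in fully observable models. Ho *et al.* [2024] use history-dependent constraints to restore Bellman's principle in constrained POMDPs. Closest in spirit, Abernethy *et al.* [2024] show that leximin optimization can be unstable, and that the first two coordinates behave better than the rest. Their instability is measured against the exact optimum, so it does not affect a solver that is judged against its own approximate restrictions. We know of no earlier lower bound for such a solver.

Our contributions are two such lower bounds, and three algorithms that delimit them. With three or more objectives, one hidden bit and small slack, a deterministic belief policy with LVI's guarantee can need exponentially many pieces. Evaluating such a policy can also be PSPACE-hard, whatever its representation. A truncated form of LVI matches the first bound in the regime stated in the abstract. For a fixed number of hidden states, the problem becomes polynomial with two objectives, or when the restrictions and policy may use memory.

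The lower bounds start from a familiar fact: a discrete decision about a continuous input must jump somewhere [Lamport, 2012]. The solver chooses where its first restriction jumps. We make the second objective detect that jump wherever it lies, and make later objectives copy it exponentially many times.

Section 2 defines the guarantee. Section 3 presents the algorithms. Section 4 proves the lower and upper bounds. Section 5 draws the consequences for point-based solvers, and Section 6 concludes.

## 2 Problem Definition

We separate the observed and hidden parts of the state, as in Ong *et al.* [2010].

**Definition 1.** An **LPOMDP** consists of:

- a finite set $X$ of observed *locations*, and $n$ hidden states;
- at each location $x$, a set $A(x)$ of at most $m$ actions, each with at most $z$ observed *outcomes*;
- for each outcome $\omega$ of action $a$ at $x$, a next location $x_\omega$ and a nonnegative $n\times n$ matrix $M_{xa\omega}$, with $\sum_\omega M_{xa\omega}$ row-stochastic;
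- reward vectors $r_i(x,a)\in[-1,1]^n$ for objectives $i=1,\dots,k$;
- a discount factor $\gamma\in[1/2,1)$ and a slack $\delta\in(0,1]$, common to all objectives.

Throughout,
$$H=\frac1{1-\gamma},\qquad \eta=\frac{\delta}{2H}.$$
In statements about running time, all data are rational.

A *belief state* is a pair $y=(x,b)$, where $b$ is a probability row vector. Under action $a$, outcome $\omega$ has probability $\|bM_{xa\omega}\|_1$ and leads to $y'=(x_\omega,\,bM_{xa\omega}/\|bM_{xa\omega}\|_1)$. A *belief policy* $\pi$ maps each belief state to one action. Its expected discounted reward in objective $i$ is $V_i^\pi$.

A *chain* consists of nonempty sets $A(x)=A_1(y)\supseteq\dots\supseteq A_k(y)$ at each belief state. Its values are the unique bounded solutions of
$$Q_i(y,a)=b\cdot r_i(x,a)+\gamma\,\mathbb E[V_i(y')\mid y,a],\qquad V_i(y)=\max_{a\in A_i(y)}Q_i(y,a).$$
They lie in $[-H,H]$. The *gap* of $a\in A_i(y)$ is $g_i(y,a)=V_i(y)-Q_i(y,a)$. If $\pi$ always acts within $A_i$, telescoping gives
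$$V_i(y)-V_i^\pi(y)=\mathbb E\Big[\sum_{t\ge0}\gamma^tg_i(y_t,\pi(y_t))\Bigm| y_0=y\Big].\tag{1}$$

**Definition 2.** A chain is **admissible** if, for all $y$ and $i<k$,
$$\{a\in A_i(y):g_i(y,a)\le\eta\}\subseteq A_{i+1}(y)\subseteq\{a\in A_i(y):g_i(y,a)\le\delta\}.\tag{2}$$
A policy $\pi$ is **valid** if some admissible chain satisfies
$$V_i^\pi(y)\ge V_i(y)-\delta\qquad\text{for all } y \text{ and all } i\le k.\tag{3}$$

LVI keeps exactly the actions with gap at most $(1-\gamma)\delta=2\eta$, and (3) is its guarantee [Wray and Zilberstein, 2015, Proposition 2]. Definition 2 asks for less. Actions with gaps between $\eta$ and $\delta$ may be kept or dropped in any pattern. The chain need not be computed or stored, and the policy need not obey it. The left inclusion in (2) ensures that slack is actually offered. Without it, a solver could keep one optimal action and ignore every later objective.

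When $n=2$ we speak of *one hidden bit*, and write a belief as the probability $p$ that the bit is 1.

**Definition 3.** With one hidden bit, the **size** of $\pi$ is the least $N$ such that, at each location, $[0,1]$ splits into at most $N$ intervals on which $\pi$ is constant. Single points count as intervals.

## 3 Solving LPOMDPs

We describe three methods. Their guarantees are proved in Section 4.4.

### 3.1 Truncated Lexicographic Value Iteration

Let $T=\lceil H\ln(8H/\eta)\rceil$, so that $\gamma^TH\le\eta/8$. For $i=1,\dots,k$, let $\hat Q_i$ be the optimal $T$-step action value of objective $i$ under the sets $A_i$, and put
$$A_{i+1}(y)=\Big\{a\in A_i(y):\max_{a'\in A_i(y)}\hat Q_i(y,a')-\hat Q_i(y,a)\le\tfrac32\eta\Big\}.\tag{4}$$
The policy takes the first action of $A_{k+1}(y)$ in a fixed order.

### 3.2 A Point-Based Variant for Two Objectives

For $k=2$, we replace the restriction by a penalty:
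$$\tilde r(y,a)=b\cdot r_2(x,a)-\frac3\eta\big(g_1(y,a)-\eta\big)_+.\tag{5}$$
Choose a regular grid of beliefs and round each successor belief to a nearest grid point. This gives a finite MDP. Solve it for reward $\tilde r$, using estimates of $g_1$ obtained by the same method. At any belief, take the action of a nearest grid point.

### 3.3 A Variant with Memory

Here the sets $A_i$, the values and the policy are indexed by histories. Definition 2 applies with histories in place of belief states.

Let $\mu$ be the least positive entry of the matrices $M_{xa\omega}$, and put
$$L=kT,\qquad \xi=\frac{\eta}{16H^2},\qquad \kappa=\frac{\xi\mu^{2L}}{8n}.$$
Let $\nu$ be the least integer with $(2L+1)2^{1-\nu}\le\xi/4$.

A *tracker* is a rounded, unnormalized belief. To start one from $b$, list the positive entries of $b$ in decreasing order. Wherever the ratio of an entry to its predecessor is below $\kappa$, raise that ratio to $\kappa$. Keep the other consecutive ratios and the zeros, and scale the largest entry to 1. Call the result $\tilde b$. At each step, multiply the tracker by the observed $M_{xa\omega}$. At the start and after each multiplication, round its entries down to $\nu$ significant bits.

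Tracker $j$ starts from the true belief at time $\max\{0,(j-1)L\}$. At times $jL\le t<(j+1)L$, its normalization is the *nominal belief*. The *memory* at these times consists of the location, $t\bmod L$, and trackers $j$ and $j+1$.

We apply the method of Section 3.1 to the tree of histories, computing the rewards and outcome probabilities in $\hat Q_i$ from nominal beliefs.

## 4 Theoretical Analysis

Propositions 1 and 2 are the lower bounds. Propositions 3, 4 and 5 establish the guarantees of the three algorithms.

### 4.1 Detecting a Jump

Our lower-bound instances have one hidden bit, and the agent observes only the location. The next location is drawn independently of the bit. A transition may apply any affine map of $[0,1]$ into itself to $p$, since such a map is a stochastic update of the bit. Unless a map is specified, the bit is unchanged.

A *terminal with payoff* $c\in[-H,H]^k$ is an absorbing location with one action and reward $c/H$ per step, so its value is $c$. All other rewards are zero. We write $e_i$ for the unit vectors and set $\sigma=32\delta$.

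In both lemmas, $k\ge3$, $\delta\le2^{-20}$, and $\pi$ is a valid policy with a fixed chain satisfying (2) and (3).

The **gate** $G$ has two actions:

- *yes* leads to a terminal with payoff $\pm\sigma e_1+\sigma e_2$, with the plus sign when the bit is 1;
- *no* leads to a terminal with payoff $\sigma e_3$.

Let $f(p)=1$ if *yes* belongs to $A_2(G,p)$, and $f(p)=0$ otherwise.

**Lemma 1 (Gate).** We have $f(p)=1$ for $p\ge1/2$ and $f(p)=0$ for $p<15/32$. The policy takes *yes* exactly when $f(p)=1$. At $(G,p)$,
$$V_1=\gamma\sigma(2p-1)_+,\qquad V_2=V_2^\pi=\gamma\sigma f(p),\qquad V_3,V_3^\pi\in[0,\sigma].$$

*Proof.* In objective 1, the gap of *yes* is $\gamma\sigma(1-2p)_+$. It is zero for $p\ge1/2$ and exceeds $\delta$ for $p<15/32$.

If $f(p)=1$, then $V_2=\gamma\sigma>\delta$, so (3) excludes *no*. If $f(p)=0$, then $A_2=A_3=\{\textit{no}\}$ and $V_3=\gamma\sigma>\delta$, so (3) excludes *yes*. The formulas follow. □

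A **detector** with parameter $\beta\in[\sigma/2,\sigma]$ compares two successor belief states, $y^-$ and $y^+$. It has two actions:

- *hit* leads with equal probability to $y^+$ or to a terminal with payoff $-\frac\beta2e_2+He_3$;
- *miss* leads with equal probability to $y^-$ or to the terminal with zero payoff.

**Lemma 2 (Detector).** Suppose that $V_2(y^\pm)=V_2^\pi(y^\pm)=\beta F^\pm$ with $F^\pm\in\{0,1\}$. Suppose also that $V_1,V_3,V_3^\pi\in[0,\sigma]$ at both states, and that $|V_1(y^+)-V_1(y^-)|\le\eta$. Then $V_1,V_2\in[0,\sigma]$ at the detector, and:

- if $(F^-,F^+)=(0,1)$, then $\pi$ takes *hit* and $V_3\ge H/4$;
- otherwise, $\pi$ takes *miss* and $V_3,V_3^\pi\in[0,\sigma]$.

*Proof.* Both actions have gap at most $\eta$ in objective 1, so both belong to $A_2$. Their values in objective 2, for the chain and for $\pi$ alike, are
$$Q_2(\textit{hit})=\frac{\gamma\beta}2\Big(F^+-\frac12\Big),\qquad Q_2(\textit{miss})=\frac{\gamma\beta}2F^-.$$
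These differ by at least $\gamma\beta/4\ge2\delta$. Hence $\pi$ takes the better action, and $A_3$ contains only that action. It is *hit* exactly when $(F^-,F^+)=(0,1)$. The value bounds follow from the payoffs and $\gamma\ge1/2$. □

### 4.2 The Size of Valid Policies

**Proposition 1 (Size Lower Bound).** Let $k\ge3$, $\gamma\in[1/2,1)$ and $0<\delta\le2^{-20}$, and put
$$d=\Big\lfloor\frac{H-1}2\ln\frac{2^{-17}}\delta\Big\rfloor\ge1.$$
There is an LPOMDP with one hidden bit, $3k$ locations, $m=5$ and $z=2$ in which every valid belief policy has size at least $2^{(k-2)d}=(1/\delta)^{\Omega(kH)}$.

*Proof.* Let $\rho=256\,\delta\gamma^{-d}/H$. Since $\ln(1/\gamma)\le1/(H-1)$, we have $\gamma^{-2d}\le2^{-17}/\delta$. Therefore
$$\eta\le\sigma\le\rho H,\qquad \rho\sigma\le\rho^2H\le\eta.\tag{6}$$
In particular, $\rho<1$. Put $t=(k-2)d$. Choose a positive integer $d'$ with $\gamma^{d'}\rho H\le8\delta$, and then $w>0$ with
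$$2\sigma w\le\eta,\qquad 5^{kd'}2^tw<4^{-t-1}.\tag{7}$$

*Construction.* Let $\varphi(p)=p+w(1-p)$, and let $\psi_j(p)=(16p+j)/20$ for $j\in\{0,1,3,4\}$. Besides $G$, the nonterminal locations are as follows.

- $D_2$ is a detector with $\beta=\gamma\sigma$. At belief $p$ it compares $y^-=(G,p)$ with $y^+=(G,\varphi(p))$.
- $C_i$, for $3\le i\le k$, has four *moves* that stay at $C_i$ and apply the maps $\psi_j$. Its fifth action, *enter*, leads to $D_{i-1}$ with probability $\rho$ and otherwise to the zero terminal.
- $D_i$, for $3\le i\le k$, has two actions. *Miss* leads to the zero terminal. *Hit* leads with equal probability to $C_i$ or to a terminal with payoff $-16\delta e_i+He_{i+1}$, where $e_{k+1}=0$.

With the $k+2$ terminals, this makes $3k$ locations.

Fix a valid policy and its chain. Define
$$S_2=U_2=\{p:f(p)=0,\ f(\varphi(p))=1\}.$$
For $i\ge3$, let $S_i$ contain the beliefs that some sequence of exactly $d$ moves carries into $S_{i-1}$. Let $U_i$ contain those that some sequence of at most $d'$ moves carries into $U_{i-1}$.

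*Step 1: the actions at $D_i$ are forced.* We prove the following by induction on $i=2,\dots,k$.

(a) $V_j(D_i,p)\in[0,\rho H]$ for all $j\le i$ and all $p$.

(b) If $p\in S_i$, then $\pi(D_i,p)=\textit{hit}$ and, when $i<k$, $V_{i+1}(D_i,p)\ge H/4$.

(c) If $p\notin U_i$, then $\pi(D_i,p)=\textit{miss}$ and, when $i<k$, $V_{i+1}^\pi(D_i,p)\le\sigma$.

For $i=2$, these follow from Lemmas 1 and 2, using (6) and (7).

Let $i\ge3$ and $j<i$. A run from $C_i$ either moves forever, earning zero, or eventually takes *enter*. By (a) for $i-1$ and (6), all values $Q_j$ at $C_i$ lie in $[0,\eta]$. The same then holds at $D_i$. By (2), every action at these two locations belongs to $A_i$. Thus $V_i(D_i,p)\ge0$. Also $V_i(C_i,p)\le\rho H$, and (a) follows.

If $p\in S_i$, making $d$ suitable moves and entering gives
$$V_i(C_i,p)\ge\gamma^{d+1}\rho H/4\ge32\delta.$$
At $(D_i,p)$, *hit* therefore has $Q_i\ge\frac\gamma2\cdot16\delta\ge4\delta$, while *miss* earns zero. By (3), $\pi$ takes *hit*. If $i<k$, then (2) gives $A_{i+1}=\{\textit{hit}\}$. No payoff in objective $i+1$ is reachable from $C_i$, so $V_{i+1}(D_i,p)=\gamma H/2\ge H/4$. This proves (b).

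If $p\notin U_i$, follow $\pi$ from $(C_i,p)$ and consider its reward in objective $i$. If it enters after at most $d'$ moves, it does so outside $U_{i-1}$ and earns at most $\rho\sigma\le\eta$. If it enters later or never, it earns at most $\gamma^{d'}\rho H\le8\delta$. Taking *hit* at $(D_i,p)$ would thus give
$$V_i^\pi(D_i,p)\le\tfrac\gamma2(8\delta-16\delta)\le-2\delta.$$
This contradicts (3), since $V_i(D_i,p)\ge0$. So $\pi$ takes *miss* and earns zero in every objective. This proves (c).

*Step 2: $S_k$ contains $2^t$ separated points.* We have $f(1/4)=0$, and the iterates of $\varphi$ from $1/4$ increase to 1. Hence $S_2$ contains some $p_0\in[1/4,1/2)$.

Every $p\in[1/4,3/4]$ has two preimages $\psi_j^{-1}(p)=5p/4-j/16$ in that interval. Use $j\in\{0,1\}$ if $p\le1/2$, and $j\in\{3,4\}$ otherwise. Taking preimages $t$ times gives $2^t$ digit sequences $j_1,\dots,j_t$. The corresponding points of $S_k$ are
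$$(5/4)^tp_0-4^{-t-1}\sum_{s=1}^tj_s5^{t-s}4^{s-1}.$$
The four digits are distinct modulo 5, so the integer sum determines $j_t$, then $j_{t-1}$, and so on. The points are therefore at least $4^{-t-1}$ apart.

*Step 3: the policy changes action between them.* Suppose that $\pi$ has size less than $2^t$. By Lemma 1, $f$ has fewer than $2^t$ breakpoints. Each $p\in U_2$ has a breakpoint in $[p,p+w]$, so $U_2$ is covered by intervals of total length at most $2^tw$.

There are $4^s$ sequences of $s$ moves, and the preimage under each multiplies lengths by at most $(5/4)^s$. Hence $U_k$ is covered by intervals of total length at most
$$\sum_{s=0}^{(k-2)d'}5^s\,2^tw\le5^{kd'}2^tw<4^{-t-1}.$$
Between any two points from Step 2 there is thus a point outside $U_k$. By (b) and (c), the $2^t$ points lie in different intervals of constancy of $\pi(D_k,\cdot)$. This contradicts the assumed size. □

### 4.3 The Cost of Evaluating Valid Policies

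A policy with many intervals might still have a short program. We exclude this, under standard complexity assumptions, with a subset-sum game. Related games give hardness for budget problems in MDPs [Haase and Kiefer, 2015].

A *sum game* has $\ell$ rounds. In round $t$, one of two nonnegative integers $c_{t0},c_{t1}$ is added to a total that starts at zero. A fixed schedule says whether the player or a fair coin chooses. The player sees all earlier choices.

**Lemma 3 (Sum Games).** Fix a language in PSPACE. In time polynomial in $N$, one can construct a sum game and an integer $E$ that depend only on $N$, and a target $\tau(v)$ for any given word $v$ of length $N$. All totals and targets lie in $[0,E]$. The best probability of finishing at $\tau(v)$ is at least $15/16$ if $v$ is in the language, and at most $1/16$ otherwise.

*Proof.* Every PSPACE language has a public-coin interactive proof [Shamir, 1992; Goldwasser and Sipser, 1986]. That is, a player and a fair coin choose polynomially many bits on a schedule that depends only on $N$. A polynomial-time test of $v$ and these bits then accepts or rejects. The best acceptance probability is at least $15/16$ for members and at most $1/16$ for nonmembers.

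Express the test for length $N$ as a 3-CNF formula with existential auxiliary variables, and apply the textbook reduction to subset sum. After the original rounds, the player chooses the $N$ input variables, the auxiliary variables, and two padding bits per clause. Use one decimal digit for each clause and one for each input position. Each true literal, and each padding bit set to 1, adds 1 to its clause's digit. An input variable set to 1 also adds 1 to its own digit.

The target has 3 in each clause digit and $v$ in the input digits. No digit exceeds 5, so there are no carries. The player can reach the target exactly when the test accepts $v$ and the original bits. Let $E$ be 10 raised to the number of digits. □

**Proposition 2 (Hardness for Every Representation).** Fix a rational $\delta\in(0,2^{-20}]$ and a language in PSPACE. In time polynomial in $N$, one can construct an LPOMDP with three objectives, one hidden bit, $m=z=2$ and $H$ polynomial in $N$, with the following property. Given oracle access to any valid belief policy, membership of any word of length $N$ can be decided in polynomial time.

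Consequently, unless $\mathrm P=\mathrm{PSPACE}$, no algorithm evaluates a valid belief policy for all such models in time polynomial in its input and $H$. Unless $\mathrm{PSPACE}\subseteq\mathrm{P/poly}$, such models do not all have valid belief policies with polynomial-size Boolean circuits.

*Proof.* Take the game of Lemma 3. Let $q$ be the least integer with $q\ge\ell+1$ and $2^q\ge64qE$. Put
$$J=2^q,\qquad H=4q,\qquad \beta=\gamma^{q+1}\sigma,\qquad \rho=\frac\eta\sigma=\frac1{64H},\qquad \epsilon=2^{-13}.$$
Bernoulli's inequality gives $\gamma^{2q}\ge1/2$. Hence $\beta\ge\sigma/2$ and $\gamma^{\ell+2}\ge1/2$.

*Construction.* Give each nonterminal location a *capacity* $\Lambda$, and describe its belief by the *content* $u=\Lambda p$. A transition to a location of capacity $\Lambda'\ge\Lambda$ can add any $c\in[0,\Lambda'-\Lambda]$ to the content, through the map $p\mapsto(\Lambda p+c)/\Lambda'$. The locations are as follows.

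- $Z_0,\dots,Z_q$ have capacities $7J+2^j$, for $j=0,\dots,q$. For $j<q$, the two actions at $Z_j$ add $0$ or $2^j$ and lead to $Z_{j+1}$. The last, $Z_q$, is the gate $G$, of capacity $8J$.
- $R$ has capacity $7J+1$. Its action *go* leads to $Z_0$, and *stop* leads to a terminal with payoff $\frac\beta2e_2$.
- $D$ is a detector with parameter $\beta$ and capacity $7J$. At content $u$ it compares $y^-=(Z_0,u)$ with $y^+=(Z_0,u+1)$.
- $Y_0,\dots,Y_\ell$ have capacities $7J-(\ell-t)E\ge6J$, for $t=0,\dots,\ell$. The step into $Y_t$ adds $c_{t0}$ or $c_{t1}$, chosen by an action or a coin as in the game. A coin round uses two copies of $Y_t$, so that the coin is observed. From $Y_\ell$, the only action leads to $D$ with probability $\rho$ and otherwise to the zero terminal.
- $I$ has the capacity of $Y_0$. Its action *play* leads to $Y_0$, and *quit* leads to a terminal with payoff $(12\epsilon/\gamma)e_3$.

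Fix a valid policy and its chain. Only integer contents are used below, and we regard $f$ as a function of the content at $G$.

*Step 1: many jumps are reduced to one.* Let $\theta$ be the least integer content with $f(\theta)=1$. By Lemma 1, $15J/4\le\theta\le4J$. Put $u^*=\theta-J\in[11J/4,3J]$. For $0\le u\le3J+E+1$, define
$$F(u)=\max_{0\le j<J}f(u+j).$$
If $u\le u^*$, all these arguments are below $\theta$, so $F(u)=0$. If $u^*<u\le\theta$, one of them is $\theta$. If $u>\theta$, the largest is at least $4J$. Thus $F(u)=1$ exactly when $u>u^*$.

From $(Z_0,u)$ with $u$ in this range, the gate is reached with content at most $4J+E$. There, $0\le V_1\le\sigma E/(4J)\le\eta$. So all values $Q_1$ before the gate lie in $[0,\eta]$, and all those actions belong to $A_2$. It follows that $V_2(Z_0,u)=\beta F(u)$.

By Lemma 1, $V_2^\pi(Z_0,u)$ is $0$ or $\beta$, and it is at most $\beta F(u)$. Since $\beta>\delta$, (3) forces $V_2^\pi(Z_0,u)=\beta F(u)$. Also $V_3,V_3^\pi\in[0,\sigma]$ at $Z_0$.

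Lemma 2 therefore applies at $(D,u)$ for all $u\le3J+E$. Its first case holds exactly when $u=u^*$.

*Step 2: the oracle reveals $u^*$.* At $(R,u)$ with $u\le3J+1$, both actions belong to $A_2$. In objective 2, *go* earns $\gamma\beta F(u)$ and *stop* earns $\gamma\beta/2$. The difference exceeds $\delta$, so $\pi$ takes *go* exactly when $u>u^*$. Binary search finds $u^*$ with $O(q)$ queries.

*Step 3: one more query decides $v$.* Query $\pi$ at $I$ with content $u^*-\tau(v)\in[0,3J]$. From there, $D$ is reached with content at most $3J+E$. That content is $u^*$ exactly when the game total is $\tau(v)$.

At $D$ we have $V_1,V_2\in[0,\sigma]$. So all values $Q_1,Q_2$ at the queried state and at the states $Y_t$ that follow it lie in $[0,\rho\sigma]=[0,\eta]$. All their actions belong to $A_3$.

If $v$ is in the language, then
$$Q_3(\textit{play})\ge\gamma^{\ell+2}\cdot\frac{15}{16}\cdot\rho\cdot\frac H4\ge15\epsilon.$$
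Since *quit* earns $12\epsilon$ and $\delta<\epsilon$, the policy must play.

If $v$ is not in the language and $\pi$ plays, it earns at most
$$\rho\,(H/16+\sigma)=8\epsilon+\eta<12\epsilon-\delta$$
in objective 3. Since $V_3\ge12\epsilon$, the policy must quit.

All queried beliefs have polynomially many bits, and the model depends only on $N$. Applying the construction to a PSPACE-complete language gives both consequences. □

The hardness persists if (2) and (3) are required only at belief states reachable, under some actions, from one initial belief. Start with capacity 1 and content 0. Repeatedly pass from capacity $\Lambda$ to an integer $\Lambda'\le2\Lambda$, adding $0$ or $\Lambda'-\Lambda$ by choice. With $O(q)$ extra locations, this makes every integer content below the capacity reachable at $R$ and at $I$. The proof uses only these states and their descendants.

### 4.4 Upper Bounds

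**Proposition 3 (Truncated LVI; Correctness and Size).** The policy of Section 3.1 is valid. With one hidden bit, its size is at most $2(2m^2z)^{k(T+1)}+1$.

*Proof.* We have $|\hat Q_i-Q_i|\le\gamma^TH\le\eta/4$, so estimated gaps are within $\eta/2$ of true gaps. Thus (4) keeps every action with gap at most $\eta$, and none with gap above $2\eta$. The chain is admissible, and (1) bounds each loss by $2\eta H=\delta$.

For the size, count *pieces*: open intervals between cut points, on which a set is constant or a value is linear. Suppose that $A_i$ has at most $N_i$ pieces at each location, and that its $t$-step value has at most $I_t$, with $I_0=1$.

A belief update is a fractional linear map of $p$, hence constant or injective on $(0,1)$. So each cut point pulls back to at most one cut point per action and outcome. Between these cuts, the outcome probability times the next value is linear in $p$. Maximizing over actions splits each piece into at most $m$. Therefore
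$$I_t\le m(N_i+mzI_{t-1}),\qquad\text{and so}\qquad I_T\le(2m^2z)^TN_i.$$
This count bounds a partition on which $A_i$ is constant and all the $\hat Q_i$ and their maximum are linear. The tests in (4) add at most $m$ cuts to each piece, so $N_{i+1}\le(2m^2z)^{T+1}N_i$. Starting from $N_1=1$, and counting the cut points and endpoints as intervals, gives the bound. □

Since $T=O(H\log(H/\delta))$, Propositions 1 and 3 match. For fixed $m\ge5$ and $z\ge2$, any $k\ge3$, and $\delta\le\min\{2^{-20},1/H\}$, the worst-case size of the smallest valid belief policy is
$$(1/\delta)^{\Theta(kH)}.$$

Three objectives are needed for this growth. The next proof uses a standard discretization argument. Fehr *et al.* [2018] study Lipschitz belief rewards more generally.

**Proposition 4 (Two Objectives).** For fixed $n$ and $k=2$, the method of Section 3.2 computes a valid belief policy in time polynomial in the model size, $H$ and $1/\delta$. With one hidden bit, its size is $O(H^5/\delta^2)$.

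*Proof.* Extend functions of the belief to nonnegative vectors by positive homogeneity. A Bellman backup then reads
$$Q(x,u,a)=r(x,u,a)+\gamma\sum_\omega V(x_\omega,uM_{xa\omega}).$$
We have $\sum_\omega\|(u-u')M_{xa\omega}\|_1\le\|u-u'\|_1$. Hence a $\lambda$-Lipschitz reward has $H\lambda$-Lipschitz optimal values $V$ and $Q$.

Take a grid within distance $\chi$ of every belief. The true values satisfy the Bellman equations of the rounded MDP up to $H\lambda\chi$. So its action values, read at a nearest grid point, have error at most $2H^2\lambda\chi$. An error $\zeta$ in the grid rewards adds at most $H\zeta$.

For $r_1$ we have $\lambda=1$. Thus $g_1$ is $2H$-Lipschitz and can be estimated to any inverse-polynomial accuracy in polynomial time.

For (5) we may take $\lambda=4+6H/\eta$. Choose $\chi=\delta/(8H^3\lambda)$ and $\zeta=\delta/(4H^2)$. The action values then have error at most $\delta/(2H)$, so the chosen actions have gap at most $\delta/H$. Write $\tilde V$ for the optimal value under $\tilde r$. As in (1), $\tilde V^\pi\ge\tilde V-\delta$. The grid has $O(1/\chi)^{n-1}$ points per location, and $1/\chi=O(H^5/\delta^2)$.

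Use the admissible chain with $A_2=\{a:g_1\le\eta\}$. Policies within $A_2$ pay no penalty, so $\tilde V\ge V_2$. Hence
$$V_2^\pi\ge\tilde V^\pi\ge V_2-\delta.$$
The expected discounted penalty of $\pi$ is $V_2^\pi-\tilde V^\pi\le2H+\delta\le3H$. It follows that $\mathbb E\sum_t\gamma^t(g_1-\eta)_+\le\eta H$. By (1), $V_1-V_1^\pi\le2\eta H=\delta$. □

**Proposition 5 (Memory).** Fix $n$ and let $k$ be arbitrary. From every initial belief, the history-indexed chain and policy of Section 3.3 satisfy (2) and (3) at every history. Both are functions of the memory. The number of memory values, and the time to compute an action from the memory, are polynomial in the model size, $H$ and $1/\delta$.

*Proof.* We first show that, for $2L$ steps, a normalized tracker stays within $\xi$ of the true belief in the 1-norm. The two always have the same support.

Cut the sorted entries of the starting belief $b$ into groups at the ratios that were raised. Let $P$ be a product of at most $2L$ outcome matrices with $bP\ne0$. Each row sum of $P$ is zero or lies in $[\mu^{2L},1]$. Consider the first group that contains a state with a nonzero row. Its contributions to $bP$ and to $\tilde bP$ are proportional, and earlier groups contribute nothing. In both products, later groups contribute at most $n\kappa/\mu^{2L}=\xi/8$ times its mass. Hence the normalizations of $bP$ and $\tilde bP$ differ by at most $\xi/2$.

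All entries are nonnegative, so the at most $2L+1$ roundings multiply each entry of $\tilde bP$ by a factor in $[1-\xi/4,1]$. This moves its normalization by at most another $\xi/2$, which proves the claim.

Nominal rewards are thus within $\xi$ of the true ones, and nominal outcome distributions are within $\xi$ in the 1-norm. Therefore
$$|\hat Q_i-Q_i|\le\gamma^TH+H(\xi+H\xi)\le\eta/4.$$
The first paragraph of the proof of Proposition 3 now gives (2) and (3).

By induction on $i$, the set $A_{i+1}$ at a history depends only on the locations and nominal beliefs along continuations of at most $iT\le L$ steps. If $jL\le t<(j+1)L$, these continuations use only trackers $j$ and $j+1$. Both have already started, so the memory determines the sets and the action.

Positive tracker entries have $\nu$ significant bits and lie in $[\kappa^n\mu^{2L}/2,1]$. Since $2^\nu=O(L/\xi)$, each entry has polynomially many possible values. For fixed $n$, so does the memory.

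To compute an action, unroll $L$ steps and merge nodes that agree in depth, location and the trackers still needed. The resulting acyclic graph has polynomial size. On it, $k$ rounds of $T$-step dynamic programming evaluate (4). □

## 5 Consequences for Point-Based Solvers

Consider a solver that stores $N$ belief points or $\alpha$-vectors per objective. It may act by a maximal $\alpha$-vector, by a nearest belief point, or by filtering actions with one-step lookahead values. Assume that ties are broken in a fixed order.

With one hidden bit, each of these rules is determined by the signs of polynomially many piecewise linear functions, each with polynomially many pieces. The size of the policy is therefore polynomial in $N$, $k$, $m$ and $z$. On the instances of Proposition 1, validity requires
$$kN\ge(1/\delta)^{\Omega(kH)},$$
however the points and vectors are chosen.

LPBVI lowers the one-step slack from $\delta/H$ by at most $2H\delta_B$, where $\delta_B$ is the largest distance from a belief to the point set [Wray and Zilberstein, 2015, Equation 11]. A set with $\delta_B\le\delta/(4H^2)$ thus leaves a threshold of at least $\eta$. Our instances for $k=3$ have 18 states, so they admit such a set with $O(H^2/\delta)^{17}$ points. Yet a valid policy needs exponentially many points in $H$.

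Proposition 3 of that paper concerns point-based values at the sampled beliefs, and we make no claim about that statement. Our result is that it cannot be strengthened to the guarantee (3) for three objectives using polynomially many points in $H$ and $1/\delta$, even with 18 states. Unless $\mathrm{PSPACE}\subseteq\mathrm{P/poly}$, our Proposition 2 also rules out a general remedy by neural policies of polynomial size and precision, or by polynomial time on polynomially many processors. This holds even after unlimited offline planning.

## 6 Conclusion

We have shown how far the slack guarantee of LVI can be carried over to compact policies. With one hidden bit, two objectives admit belief policies of polynomial size. With $k\ge3$, bounded branching and sufficiently small slack, the worst-case size is $(1/\delta)^{\Theta(kH)}$. Three objectives already make evaluation PSPACE-hard. The difficulty comes from requiring the same restriction whenever the same belief recurs. For a fixed number of hidden states, a clock and two rounded beliefs remove it.

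The lower bounds are worst-case statements about deterministic policies and restrictions, with a guarantee at every belief (or every reachable belief, for Proposition 2). We have not analyzed randomized restrictions or guarantees that hold only on average. We have also not optimized the constant $2^{-20}$ or the polynomials in the upper bounds.

## References

[Abernethy *et al.*, 2024] Jacob Abernethy, Robert E. Schapire, and Umar Syed. Lexicographic optimization: Algorithms and stability. arXiv:2405.01387, 2024.

[Fehr *et al.*, 2018] Mathieu Fehr, Olivier Buffet, Vincent Thomas, and Jilles Dibangoye. ρ-POMDPs have Lipschitz-continuous ε-optimal value functions. In *Proc. of NeurIPS*, 2018.

[Goldwasser and Sipser, 1986] Shafi Goldwasser and Michael Sipser. Private coins versus public coins in interactive proof systems. In *Proc. of STOC*, 1986.

[Haase and Kiefer, 2015] Christoph Haase and Stefan Kiefer. The odds of staying on budget. In *Proc. of ICALP*, 2015.

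[Ho *et al.*, 2024] Qi Heng Ho, Tyler Becker, Benjamin Kraske, Zakariya Laouar, Martin S. Feather, Federico Rossi, Morteza Lahijanian, and Zachary Sunberg. Recursively-constrained partially observable Markov decision processes. In *Proc. of UAI*, 2024.

[Hsu *et al.*, 2007] David Hsu, Wee Sun Lee, and Nan Rong. What makes some POMDP problems easy to approximate? In *Proc. of NIPS*, pages 689–696, 2007.

[Lamport, 2012] Leslie Lamport. Buridan's principle. *Foundations of Physics*, 42(8):1056–1066, 2012.

[Lusena *et al.*, 2001] Christopher Lusena, Judy Goldsmith, and Martin Mundhenk. Nonapproximability results for partially observable Markov decision processes. *Journal of Artificial Intelligence Research*, 14:83–103, 2001.

[Ong *et al.*, 2010] Sylvie C. W. Ong, Shao Wei Png, David Hsu, and Wee Sun Lee. Planning under uncertainty for robotic tasks with mixed observability. *International Journal of Robotics Research*, 29(8):1053–1068, 2010.

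[Papadimitriou and Tsitsiklis, 1987] Christos H. Papadimitriou and John N. Tsitsiklis. The complexity of Markov decision processes. *Mathematics of Operations Research*, 12(3):441–450, 1987.

[Pineau *et al.*, 2006] Joelle Pineau, Geoffrey J. Gordon, and Sebastian Thrun. Anytime point-based approximations for large POMDPs. *Journal of Artificial Intelligence Research*, 27:335–380, 2006.

[Pineda *et al.*, 2015] Luis Pineda, Kyle Hollins Wray, and Shlomo Zilberstein. Revisiting multi-objective MDPs with relaxed lexicographic preferences. In *AAAI Fall Symposium on Sequential Decision Making for Intelligent Agents*, 2015.

[Shamir, 1992] Adi Shamir. IP = PSPACE. *Journal of the ACM*, 39(4):869–877, 1992.

[Wray and Zilberstein, 2015] Kyle Hollins Wray and Shlomo Zilberstein. Multi-objective POMDPs with lexicographic reward preferences. In *Proc. of IJCAI*, 2015.

[Wray *et al.*, 2015] Kyle Hollins Wray, Shlomo Zilberstein, and Abdel-Illah Mouaddib. Multi-objective MDPs with conditional lexicographic reward preferences. In *Proc. of AAAI*, pages 3418–3424, 2015.
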